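# Where to Pin the Hyperplane: Inconsistency and Repair of the Accuracy-at-the-Top Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy-at-the-top algorithm of Boyd, Cortes, Mohri and Radovanovic trains one SVM through each sample point and keeps the one whose threshold is closest to the top $\tau$-quantile. We ask what it returns on a large sample, and show that its choice is diffuse. We consider a fixed regularized objective and densities bounded above and below on a convex body of dimension at least two. For almost every $\tau$ with a unique solution, the algorithm is inconsistent unless the ordinary SVM already solves the problem. It misses the Bayes error even on a distribution where the ordinary SVM attains it. We also show that the idea behind it is sound. The non-convex problem is solved exactly by an SVM through one suitable point, and a different selection rule among the same candidates is consistent. Passing the hyperplane through up to $r$ sample points gives optimization error $O(1/r)$ on any sample, in any dimension.

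## 1 Introduction

When only the highest-scoring fraction $\tau$ of the items will be examined, a scoring function should be judged on that fraction [5]. Boyd et al. [4] proposed to minimize a regularized hinge loss whose threshold is the top $\tau$-quantile of the scores. This *accuracy at the top* (AATP) problem is not convex. Their approximate solution pins the hyperplane at a training point, which we call the *pivot*, and solves the resulting convex problem. After trying every pivot, it keeps the candidate that best satisfies the quantile constraint.

Later work has replaced this enumeration with projected gradient steps [10], convex upper bounds [11, 1], or smoothed quantiles [12]. The objection raised against it is its cost, although [12] also observes that a one-point estimate of the quantile has an unstable gradient. The optimization guarantees in this literature concern convex substitutes for the problem. The margin bounds of [4] hold for all hypotheses and do not say which one is returned. To our knowledge, it has not been asked whether the enumeration solves the AATP problem, even asymptotically.

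There is reason to expect that it does. The optimal hyperplane passes through a training point, the pivots become dense, and ties are broken by the objective. However, the quantile constraint is a single equation for a pivot with $N$ coordinates. We prove that the algorithm fails to single out the right solution of that equation, however ties are broken. The difficulty is that, with $n$ points, the selection depends on score differences of order $1/n$, far below the sampling error of the candidates, and all candidates are trained on the same data.

Section 3 shows that a correct pivot always exists and derives an approximation scheme for the AATP problem itself. Section 4 contains our main results: for random $\tau$, the selected pivot is asymptotically absolutely continuous (Theorem 3), and the algorithm is therefore inconsistent (Theorem 4). The same section gives a consistent selection rule. Section 5 works out an example.

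## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^N$ be compact and convex, with diameter $\Delta$. Let $D$ be a distribution of pairs $(x,x')\in\mathcal X^2$, where $x'$ is preferred. Let $(z,y)$ be $(x,-1)$ or $(x',+1)$ with equal probability, let $D'$ be the law of $z$, and put $\mu=\mathrm E[yz]$. Fix $\lambda>0$ and write $\kappa=\Delta^2/\lambda$. For a *level* $\tau\in(0,1)$, define

$$L(w,b)=\frac\lambda2\|w\|^2+\mathrm E\big(1-y(w\cdot z-b)\big)_+,\qquad q_\tau(w)=\max\{b: D'(w\cdot z\ge b)\ge\tau\},$$

$$F_\tau(w)=L(w,q_\tau(w)),\qquad F_\tau^*=\min_w F_\tau(w).$$

The function $q_\tau$ is Lipschitz, so the minimum exists. The error at the top is

$$R_\tau(w)=\tfrac12\,\mathrm E\big[1_{w\cdot x>q_\tau(w)}+1_{w\cdot x'<q_\tau(w)}\big].$$

A sample of $m$ independent pairs gives $n=2m$ points $(z_1,\dots,z_n)=(x_1,\dots,x_m,x_1',\dots,x_m')$. Hats denote empirical quantities. Thus $\widehat q_\tau(w)$ is the $\lceil\tau n\rceil$-th largest score. Minimizing $\widehat F_\tau$ is Problem (1) of [4] with $C=1/(\lambda n)$. Rounding $\tau n$ to the nearest integer, as done there, changes nothing below.

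## 3 Pivots for accuracy at the top

### 3.1 Problem formulation and algorithm

For a pivot $p\in\mathcal X$, define the pinned SVM and its constraint violation by

$$w(p)=\operatorname*{argmin}_w L(w,w\cdot p),\qquad g_\tau(p)=q_\tau(w(p))-w(p)\cdot p .$$

The *relative scores* at $p$ are $s_i(p)=\widehat w(p)\cdot(z_i-p)$. Let $\widehat g_j(p)$ be the $j$-th largest of them. With $j=\lceil\tau n\rceil$, the algorithm of [4] returns

$$\widehat w_\tau=\widehat w(\widehat p_\tau),\qquad \widehat p_\tau\in\operatorname*{argmin}_{p\in\{z_1,\dots,z_n\}}|\widehat g_j(p)|. \tag{1}$$

We allow any measurable tie-breaking rule. The results of this section apply to both true and empirical distributions. Part (c) of the following lemma is the stability argument of [3].

**Lemma 1** *Let $p\in\mathcal X$.*

*(a) $\min(1/\Delta,\|\mu\|/\lambda)\le\|w(p)\|\le\Delta/\lambda$.*

*(b) $w=w(p)$ if and only if $\beta(-p,1)\in\partial L(w,w\cdot p)$ for some $\beta$. In that case $|\beta|\le1/2$ and, for all $(w',b')$,*

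$$L(w',b')\ge L(w,w\cdot p)+\beta(b'-w'\cdot p)+\tfrac\lambda2\|w'-w\|^2. \tag{2}$$

*(c) Moving one sample point within $\mathcal X$ changes $\widehat w(p)\cdot(z-p)$ by at most $2\kappa/n$, for every $z\in\mathcal X$.*

*Proof.* Two $\lambda$-strongly convex functions with an $\ell$-Lipschitz difference have minimizers within $\ell/\lambda$ of each other. Each pinned hinge term is $\Delta$-Lipschitz in $w$. This gives (c) and the upper bound in (a). If $\|w(p)\|<1/\Delta$, the objective equals $\frac\lambda2\|w\|^2+1-w\cdot\mu$ near $w(p)$, so $w(p)=\mu/\lambda$. Part (b) follows from the subdifferential chain rule, strong convexity in $w$, and the fact that $L$ is $\frac12$-Lipschitz in $b$. □

### 3.2 Analysis of the optimization problem

The correct pivot need not be a data point, but it always exists. For smooth densities, this is suggested by the formula $\nabla q_\tau(w)=\mathrm E[z\mid w\cdot z=q_\tau(w)]$ of [9], which points to the centroid of the optimal hyperplane. The following argument needs no smoothness.

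**Theorem 1** *Let $w^*$ minimize $F_\tau$, let $b^*=q_\tau(w^*)$, and let $A=\{z\in\operatorname{supp}D':w^*\cdot z=b^*\}$. Then $w^*=w(p^*)$ for some $p^*\in\operatorname{conv}A$. In particular, $g_\tau(p^*)=0$.*

*Proof.* The set $A$ is compact and nonempty. If $(w^*,b^*)$ minimizes $L$, any $p^*\in A$ works. Otherwise $O=\{L<F_\tau^*\}$ is nonempty and convex, and it avoids the graph of the continuous function $q_\tau$. It therefore lies on one side of that graph.

Suppose that $b<q_\tau(w)$ on $O$. Take any $(u,s)$ and $\varepsilon>0$ with $s>\max_{z\in A}u\cdot z+\varepsilon$. By compactness, for small $t>0$, every support point with $w^*\cdot z\le b^*+t\varepsilon$ satisfies $(w^*+tu)\cdot z<b^*+ts$. The remaining points have mass less than $\tau$. Hence $q_\tau(w^*+tu)<b^*+ts$, and $(w^*+tu,b^*+ts)\notin O$.

By convexity and continuity, $(w^*,b^*)$ thus minimizes $L$ over the cone $\{(w,b):b\ge w\cdot z\ \forall z\in A\}$. Some subgradient of $L$ at this point lies in the dual cone $\{\beta(-p,1):\beta\ge0,\ p\in\operatorname{conv}A\}$, and Lemma 1(b) applies.

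If $b>q_\tau(w)$ on $O$, take $s<\min_{z\in A}u\cdot z$. For small $t>0$, support points with $w^*\cdot z\ge b^*$ satisfy $(w^*+tu)\cdot z\ge b^*+ts$, so $q_\tau(w^*+tu)\ge b^*+ts$. The same argument then applies to the opposite cone. □

### 3.3 Several pivots and kernels

For $M\subset\{1,\dots,n\}$, let $\widehat w_M$ be the weight vector minimizing $\widehat L(w,b)$ subject to $w\cdot z_k=b$ for all $k\in M$. The candidates of [4] have $|M|=1$, and $M=\emptyset$ gives the ordinary SVM. The next result adapts basis enumeration [13] and the greedy core-set argument [2, 7] to the quantile constraint.

**Theorem 2** *For every sample, every level $\tau$ and every $r\ge1$,*

$$\min_{|M|\le r}\widehat F_\tau(\widehat w_M)-\widehat F^*_\tau\le\frac{12\kappa}{r+3}.$$

*The left-hand side is zero if $r\ge N$.*

*Proof.* We use the notation of Theorem 1 for the empirical distribution, and call the left-hand side $\varepsilon$. If $O$ is empty, then $\widehat w_\emptyset=w^*$. This covers the case $w^*=0$, since Lemma 1(a) then gives $\widehat\mu=0$ and hence $\widehat L\ge1=\widehat F_\tau^*$.

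Otherwise $A$ lies in a hyperplane. By Carathéodory's theorem, $p^*$ is in the convex hull of at most $N$ points of $A$, with index set $M$. The pair $(w^*,b^*)$ satisfies the constraints of $M$ and is optimal under the weaker constraint $w\cdot p^*=b$. Thus $\widehat w_M=w^*$, which proves the last statement.

Now assume $\varepsilon>0$ and $b<\widehat q_\tau(w)$ on $O$, the other case being symmetric. The set $\Lambda=\{k:w^*\cdot z_k\le b^*\}$ omits fewer than $\lceil\tau n\rceil$ indices. Therefore $\widehat q_\tau(w)\le\max_{k\in\Lambda}w\cdot z_k$ for every $w$.

Start with $M_0=\emptyset$. Let $(w_t,b_t)$ minimize $\widehat L$ subject to $w\cdot z_k\le b$ for $k\in M_t$, with value $\ell_t$. Form $M_{t+1}$ by adding an index $k\in\Lambda$ that maximizes $w_t\cdot z_k$. Since $(w^*,b^*)$ is always feasible, $\ell_t\le\widehat F^*_\tau$. Dropping the inactive constraints shows that $w_t=\widehat w_M$ for some $M\subset M_t$. Also $\|w_t\|\le\Delta/\lambda$, by the argument of Lemma 1(a) applied with $b-w\cdot z_i$ held fixed at one point, chosen in $M$ if $M\neq\emptyset$.

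For $t\le r$ we have $w_t\ne w^*$, so $(w_t,b_t)\in O$ by strong convexity. With $k$ the index added,

$$b_t<\widehat q_\tau(w_t)\le w_t\cdot z_k\le\tilde b:=b_{t+1}+(w_t-w_{t+1})\cdot z_k .$$

Raising $b_t$ preserves feasibility, so the convex function $\widehat L(w_t,\cdot)$ is nondecreasing beyond $b_t$. Consequently,

$$\widehat F_\tau^*+\varepsilon\le\widehat F_\tau(w_t)\le\widehat L(w_t,\tilde b)\le\ell_{t+1}+2\Delta\|w_{t+1}-w_t\|,$$

where the hinge terms and the regularizer each account for $\Delta\|w_{t+1}-w_t\|$. Strong convexity also gives $\frac\lambda2\|w_{t+1}-w_t\|^2\le\ell_{t+1}-\ell_t$.

Hence $a_t=(\widehat F^*_\tau+\varepsilon-\ell_t)/(8\kappa)$ satisfies $a_{t+1}\le\frac12$ and $a_{t+1}^2\le a_t-a_{t+1}$. It follows that $1/a_{t+1}\ge1/a_t+2/3$. Thus $1/a_{r+1}\ge2+2r/3$, and $\varepsilon\le8\kappa a_{r+1}\le12\kappa/(r+3)$. □

These quadratic programs depend only on inner products. The bound therefore holds for any positive semi-definite kernel, with $\Delta$ the diameter of the sample in feature space.

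## 4 Theoretical guarantees

We now study rule (1), under the following assumption throughout.

**Assumption A.** The set $\mathcal X$ has nonempty interior, $D$ has a density on $\mathcal X^2$ bounded between two positive constants, and $\mu\ne0$.

The conditional density of a sample point given the others is then also bounded above and below. For $w\ne0$, the score $w\cdot z$ has no atoms and its support is an interval. Hence $q_\tau(w)$ is jointly continuous in $(\tau,w)$. The functions $w(p)$ and

$$\pi(p)=D'\big(w(p)\cdot(z-p)>0\big)$$

are continuous, and $g_\tau(p)$ has the sign of $\pi(p)-\tau$. By Theorem 1, $\pi$ takes every value in $(0,1)$.

Almost surely, $\widehat L\to L$ and $\widehat q_\tau\to q_\tau$ uniformly on compact sets of arguments and levels. This follows from the law of large numbers, uniform local Lipschitz bounds, and monotonicity in $\tau$. By strong convexity,

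$$\widehat w(p)\to w(p),\qquad \widehat g_{\lceil\tau n\rceil}(p)\to g_\tau(p), \tag{3}$$

uniformly for $p\in\mathcal X$ and $\tau$ in any compact interval $I\subset(0,1)$. We write $\lesssim$ for inequalities up to a constant depending only on $D$, $\lambda$ and $I$.

### 4.1 Distribution of the selected pivot

We need two estimates at scale $1/n$. The first is deterministic. Although the hinge loss has kinks, the pinned SVM moves with bounded mean-square speed along every segment of pivots.

**Lemma 2** *Let $p(t)=a+te$, $t\in[0,1]$, be a segment in $\mathcal X$. There is a function $v$ with $\|v\|_{L^2[0,1]}\le3\kappa$ such that, for every $j$, the function $\widehat g_j(p(t))$ is absolutely continuous and its derivative is at most $v(t)$ in absolute value.*

*Proof.* Let $(w,\beta)$ and $(w',\beta')$ be given by Lemma 1(b), for the sample, at $p=p(t)$ and $p'=p(t')$ with $t<t'$. Adding the two instances of (2) gives

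$$\lambda\|w-w'\|^2\le(\beta w'-\beta'w)\cdot(p-p').$$

Write $\beta w'-\beta'w=(\beta w-\beta'w')-(\beta+\beta')(w-w')$. Since $|\beta+\beta'|\le1$, Young's inequality yields

$$\frac\lambda2\,\frac{\|w-w'\|^2}{t'-t}\le(\beta'w'-\beta w)\cdot e+\frac\kappa2(t'-t).$$

The first term on the right telescopes over any partition of $[0,1]$, and $|\beta w\cdot e|\le\kappa/2$. Thus $\sum\|w-w'\|^2/(t'-t)\le3\kappa/\lambda$ for every partition. By Riesz's criterion [14], such a bound implies that $\widehat w(p(t))$ is absolutely continuous, with $\int_0^1\|\frac d{dt}\widehat w(p(t))\|^2dt\le3\kappa/\lambda$. Every relative score, and hence every order statistic, has speed at most $v=\Delta\|\frac d{dt}\widehat w(p(t))\|+\kappa$. Finally, $\|v\|_{L^2}\le(\sqrt3+1)\kappa$. □

The second estimate limits the number of levels that one pivot can serve. For $K\ge1$, let

$$\nu_K(p)=\#\{i:|s_i(p)|\le K/n\}=\#\{j:|\widehat g_j(p)|\le K/n\}.$$

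**Lemma 3** *For every $p\in\mathcal X$, every index $k$ and every Borel set $U\subset\mathcal X$,*

$$\mathrm E[\nu_K(p)^3]\lesssim K^3,\qquad \mathrm E[\nu_K(z_k)1_{z_k\in U}]\lesssim K\operatorname{vol}(U).$$

*Proof.* Fix $l\le3$ distinct indices. Let $\tilde w(\cdot)$ be the pinned solution after these points are moved to a fixed point of $\mathcal X$. It depends only on the other points. By Lemma 1(c), for any pivot $p$, the inequality $|s_i(p)|\le K/n$ implies $|\tilde w(p)\cdot(z_i-p)|\le(K+6\kappa)/n$.

By Hoeffding's inequality and Lemma 1(a), $\inf_p\|\tilde w(p)\|\gtrsim1$ outside an event of probability $\lesssim n^{-3}$ determined by the other points. Each such slab then meets $\mathcal X$ in volume $\lesssim K/n$. The $l$ chosen points have a bounded conditional joint density. For fixed $p$, they are therefore all counted by $\nu_K(p)$ with probability $\lesssim(K/n)^l$. Expanding the cube proves the first bound.

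The same argument with indices $i\ne k$ gives $\Pr[z_k\in U,\ |s_i(z_k)|\le K/n]\lesssim\operatorname{vol}(U)K/n$. Summing over $i$ and adding $\Pr[z_k\in U]$ proves the second. □

**Theorem 3** *For every compact interval $I\subset(0,1)$ and every Borel set $U\subset\mathcal X$,*

$$\limsup_{n\to\infty}\int_I\Pr[\widehat p_\tau\in U]\,d\tau\lesssim\operatorname{vol}(U)^{1/9}.$$

*Proof.* Let $J=\{\lceil\tau n\rceil:\tau\in I\}$ and $d_j=\min_k|\widehat g_j(z_k)|$. Fix $K\ge1$, and set $K_1=K+4\kappa$ and $K_2=2K_1+16\kappa$. The first three steps show that

$$\frac1n\sum_{j\in J}\Pr[d_j>K_2/n]\lesssim K^{-1/8}+o(1). \tag{4}$$

Steps 2 and 3 use exchangeability in the manner of missing-mass estimates [8].

*Step 1: most levels have many potential pivots.* Let $V_j=\{p\in\mathcal X:|\widehat g_j(p)|\le K/n\}$. Call $j\in J$ *thin* if $\operatorname{vol}(V_j)<\sqrt K/n$. Let $\theta$ be the number of thin indices, and let $f(p)$ count those for which $p\in V_j$. Then $f\le\nu_K$ and $\int_{\mathcal X}f\le\sqrt K$.

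Choose interior points $a$ and $a+e$ of $\mathcal X$ with $\pi(a)<\min I$ and $\pi(a+e)>\max I$. Choose a closed ball $B$ about the origin such that $a+B$ and $a+e+B$ lie in $\mathcal X$ and satisfy the same inequalities. By (3), the following holds with probability tending to one: for every $h\in B$ and $j\in J$, the function $\widehat g_j(a+h+te)$ passes from below $-K/n$ to above $K/n$ as $t$ goes from $0$ to $1$.

On this event, the function $v$ of Lemma 2 has integral at least $2K/n$ over the times spent in $V_j$. Summing over thin $j$ and applying the Cauchy–Schwarz inequality gives

$$(2K\theta/n)^2\le9\kappa^2\int_0^1f(a+h+te)^2\,dt.$$

Averaging over $h\in B$, we obtain

$$(K\theta/n)^2\lesssim\int_{\mathcal X}f^2\le\Big(\int_{\mathcal X}f\Big)^{1/2}\Big(\int_{\mathcal X}f^3\Big)^{1/2}\le K^{1/4}\Big(\int_{\mathcal X}\nu_K^3\Big)^{1/2}.$$

Lemma 3 and Jensen's inequality now give $\mathrm E[\theta]/n\lesssim K^{-1/8}+o(1)$.

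*Step 2: a fresh point would win an isolated level.* Call $j\in J$ *isolated* if $\min(d_{j-1},d_j,d_{j+1})>K_1/n$. Resample $z_1$ from its conditional law given the other points. The new sample has the same law as the old one. Suppose that $j$ was isolated and that the new point $p$ falls in the old set $V_j$.

At the pivot $p$, resampling replaces one relative score by zero. This cannot increase the absolute value of any order statistic. The other relative scores move by at most $2\kappa/n$. In the new sample, therefore, $|\widehat g_j(p)|\le(K+2\kappa)/n$.

At a pivot $z_k$ with $k\ne1$, zero is one of the relative scores. The old nonzero values $\widehat g_{j-1}(z_k)$, $\widehat g_j(z_k)$ and $\widehat g_{j+1}(z_k)$ thus have the same sign. The new value of $\widehat g_j(z_k)$ is within $2\kappa/n$ of the interval they span. Its absolute value therefore exceeds $(K+2\kappa)/n$.

So index 1 is the unique minimizer in (1) for the new sample. By exchangeability of the pairs, this has probability at most $1/m$. If $j$ is not thin, the new point falls in $V_j$ with conditional probability $\gtrsim\sqrt K/n$. Hence

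$$\Pr[j\text{ is isolated and not thin}]\lesssim K^{-1/2}.$$

*Step 3: large gaps between consecutive scores are rare.* Suppose that $j\in J$ is not isolated and $d_j>K_2/n$. For some $k$ and some $j'=j\pm1$, we have $|\widehat g_{j'}(z_k)|\le K_1/n$ and $|\widehat g_j(z_k)|>K_2/n$. Let $\sigma$ be the sign of $\widehat g_j(z_k)$. Then

$$\text{no value }n\sigma s_i(z_k)\text{ lies in }(K_1,K_2], \tag{5}$$

and the pair $(k,\sigma)$ determines $j$. Consider the slab

$$H=\{z\in\mathcal X: K_1+4\kappa<n\sigma\,\widehat w(z_k)\cdot(z-z_k)\le K_2-4\kappa\}.$$

Its width is at least $\lambda K_2/(2\Delta n)$. By (3), outside a single event of probability $o(1)$, every hyperplane in such a slab has volume $\gtrsim1$ of $\mathcal X$ on each side, because $j'/n$ stays away from $0$ and $1$. The areas of parallel sections of a convex body are unimodal, by Brunn's theorem. Each of these sections therefore has area $\gtrsim1$, and

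$$\operatorname{vol}(H)\ge cK_2/n \tag{6}$$

for a constant $c>0$ independent of $K$ and $n$.

Now fix $(k,\sigma)$, and resample a point $x_i$ from a pair not containing $z_k$. If (5) held and the new point falls in $H$, then Lemma 1(c) shows that it is the only point of the new sample whose relative score at $z_k$, multiplied by $n\sigma$, lies in $(K_1+2\kappa,K_2-2\kappa]$. By exchangeability of the other pairs, this has probability at most $1/(m-1)$. Thus (5) and (6) hold together with probability $\lesssim1/K$. There are $2n$ pairs $(k,\sigma)$, so the expected number of indices $j$ considered in this step is $\lesssim n/K+o(n)$. Together with Steps 1 and 2, this proves (4).

*Step 4: counting.* If $d_j\le K_2/n$ and the selected pivot is $z_k$, then $j$ is counted by $\nu_{K_2}(z_k)$. By (4) and Lemma 3,

$$\int_I\Pr[\widehat p_\tau\in U]\,d\tau\lesssim K^{-1/8}+K\operatorname{vol}(U)+o(1).$$

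Take $K=\max(1,\operatorname{vol}(U)^{-8/9})$, or let $K\to\infty$ if $\operatorname{vol}(U)=0$. □

### 4.2 Inconsistency

Call a level $\tau$ *binding* if $F_\tau^*>\min L$. At any other level, the ordinary SVM already minimizes $F_\tau$. We show that the good pivots for binding levels occupy no volume.

**Theorem 4** *Let $N\ge2$ and let $\mathcal T$ be a Borel set of binding levels. Let $\varphi_\tau(w)$ be one of the following:*

*(i) $\big\|w/\|w\|-u\big\|$, for any fixed unit vector $u$;*

*(ii) $R_\tau(w)-R_\tau(u)$, if $\Pr[y=1\mid z]$ is a strictly increasing function of $u\cdot z$;*

*(iii) $F_\tau(w)-F_\tau^*$, if $F_\tau$ has at most countably many minimizers for each $\tau\in\mathcal T$.*

*Then*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\int_{\mathcal T}\Pr[\varphi_\tau(\widehat w_\tau)\le\delta]\,d\tau=0.$$

*In particular, for almost every $\tau\in\mathcal T$, $\varphi_\tau(\widehat w_\tau)$ does not converge to zero in probability.*

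*Proof.* By inner regularity, we may assume that $\mathcal T$ is compact. In each case, $\varphi$ is nonnegative and jointly continuous in $(\tau,w)$ for $w\ne0$. In case (ii), the Neyman–Pearson lemma shows that $R_\tau(u)$ is the Bayes error at the top, and that $\varphi_\tau$ vanishes exactly on the positive multiples of $u$. We first prove that the compact set

$$Z=\{p\in\mathcal X:\pi(p)\in\mathcal T,\ \varphi_{\pi(p)}(w(p))=0\}$$

has volume zero.

The function $L$ is $C^1$ where $w\ne0$, so Lemma 1(b) reads $\nabla L(w(p),w(p)\cdot p)=\beta(p)(-p,1)$. When $\beta(p)\ne0$, the pair $(w(p),w(p)\cdot p)$ therefore determines $p$. By the envelope theorem for a unique minimizer [6], $G(p)=\min_wL(w,w\cdot p)$ is $C^1$ in the interior of $\mathcal X$, with $\nabla G(p)=\beta(p)w(p)$.

On $Z$ we have $G(p)=F_{\pi(p)}(w(p))>\min L$. Hence $\beta(p)\ne0$, and $G$ can serve as a local coordinate. Since $N\ge2$, by Fubini's theorem it suffices to show that only countably many points of $Z$ share a value of $G$ and a sign of $\beta$. Let $p,p'$ be two such points, with associated $w,\beta$ and $w',\beta'$.

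In cases (i) and (ii), inequality (2) gives

$$\beta\,w'\cdot(p'-p)\le-\tfrac\lambda2\|w-w'\|^2,\qquad \beta'w\cdot(p-p')\le-\tfrac\lambda2\|w-w'\|^2 .$$

The left-hand sides are multiples of $u\cdot(p'-p)$ with coefficients of opposite signs. Thus $u\cdot(p'-p)=0$ and $w=w'$, so $p=p'$.

In case (iii), put $\tau=\pi(p)$ and $\tau'=\pi(p')$, so that $F_\tau^*=F^*_{\tau'}=G(p)$. Assume $\beta,\beta'>0$, the other sign being symmetric. The convex set $O=\{L<G(p)\}$ avoids the graph of $q_{\tau'}$. It contains $(w',w'\cdot p'-t)$ for small $t>0$, so it lies below that graph. It also contains $(w,w\cdot p-t)$ for small $t>0$. Hence $g_{\tau'}(p)\ge0$, that is, $\tau\ge\tau'$. By symmetry, $\tau=\tau'$. All the points in question thus come from minimizers of a single $F_\tau$, and each minimizer gives at most one point. This proves $\operatorname{vol}(Z)=0$.

Let $U$ be an open neighborhood of $Z$ in $\mathcal X$. The function $|g_\tau(p)|+\varphi_\tau(w(p))$ is positive on the compact set $\mathcal T\times(\mathcal X\setminus U)$, so it exceeds some $2\delta>0$ there. The sample becomes dense in $\mathcal X$ and $g_\tau$ has a zero, so (1) and (3) give $g_\tau(\widehat p_\tau)\to0$ almost surely. Using (3) again, for each $\tau\in\mathcal T$,

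$$\Pr[\varphi_\tau(\widehat w_\tau)\le\delta,\ \widehat p_\tau\notin U]\to0 .$$

By dominated convergence and Theorem 3, the limit superior in the statement is $\lesssim\operatorname{vol}(U)^{1/9}$, which can be made arbitrarily small. The last assertion follows from Fatou's lemma. □

Almost all levels are binding unless the regularization is very strong.

**Proposition 1** *If $2\lambda\le\max_{z\in\mathcal X}\mu\cdot z-\min_{z\in\mathcal X}\mu\cdot z$, then at most one level is not binding.*

*Proof.* All minimizers of $L$ share one weight vector $w_0$, which is nonzero because $\mu\ne0$. Two non-binding levels would give an interval of optimal thresholds $b$, on which

$$2\,\partial_bL=\Pr[w_0\cdot x\le b-1]-\Pr[w_0\cdot x'\ge b+1]=0 .$$

The two probabilities are monotone in opposite directions, so both are constant on this interval. Since both classes have support $\mathcal X$, each is $0$ or $1$, and they cannot both be $1$. For an interior $b$, we thus have $|w_0\cdot z-b|<1$ on $\mathcal X$. All hinge terms are then linear, so $w_0=\mu/\lambda$. This contradicts the hypothesis. □

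### 4.3 A consistent selection rule

Computing the quantile of a candidate also yields its true objective $\widehat F_\tau$, which in general differs from the value of its quadratic program. Selecting on $\widehat F_\tau$ restores consistency, with no further optimization.

**Corollary 1** *Let $\bar w_\tau$ minimize $\widehat F_\tau$ among $\widehat w(z_1),\dots,\widehat w(z_n)$. Then $F_\tau(\bar w_\tau)\to F_\tau^*$ almost surely, for every $\tau\in(0,1)$.*

*Proof.* The pivot $p^*$ of Theorem 1 lies in $\mathcal X$ by convexity, so the nearest sample point converges to it. By (3), the corresponding candidate converges to $w^*$. All candidates lie in a fixed ball, on which $\widehat F_\tau\to F_\tau$ uniformly. □

## 5 An example

Let $\mathcal X$ be the unit ball of $\mathbb R^N$ with $N\ge2$, and let $u$ be a unit vector. Let $x$ and $x'$ be independent, with densities proportional to $1-\frac12u\cdot z$ and $1+\frac12u\cdot z$. Then $D'$ is uniform, $\Pr[y=1\mid z]=\frac12+\frac14u\cdot z$, and $\mu=u/(2N+4)$. Take any $\lambda\le1/(2N+4)$.

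With $\psi(s)=(1+s)_+-(1-s)_+$, the objective $L(w,b)$ is a function of $(\|w\|,b)$ minus $\frac14\mathrm E[(u\cdot z)\,\psi(w\cdot z-b)]$. For $w\ne0$, this expectation is $u\cdot w/\|w\|$ times a positive function of $(\|w\|,b)$, because $\psi$ is strictly increasing. Moreover, $q_\tau(w)$ depends on $w$ only through $\|w\|$. Every minimizer of $L$ or of $F_\tau$ therefore has direction $u$.

It follows that the ordinary SVM, the exact AATP solution and the rule of Corollary 1 all converge to the Bayes error at the top, for every $\tau$. By Proposition 1 and Theorem 4(ii), the algorithm of [4] fails to do so for almost every $\tau$.

## 6 Conclusion

Pinning the hyperplane at the right point solves the AATP problem exactly, but closeness to the quantile does not identify that point. Selecting by the objective repairs the algorithm asymptotically, and using several pivots gives a guarantee on every sample.

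Our inconsistency result holds for almost every level, and for fixed $\lambda$, that is, for $C$ proportional to $1/m$. We have not proved it for every binding level or for $\lambda\to0$, and we have not identified a limit law for the selected pivot. These questions remain open.
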